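\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,fullpage,palatino}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\m{\mathsf{m}}
\def\mh{\mathsf{m}_{\mathrm{het}}}
\def\He{\mathrm{He}}
\def\Ai{\mathrm{Ai}}
\def\eps{\varepsilon}
\renewcommand{\phi}{\varphi}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Variance and the number of modes]{How Much Does Variance Affect the Number of Modes of a Gaussian Mixture with Bounded Means?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kashyap and Krishnapur showed that a mixture of unit-variance Gaussians with means in $[-A,A]$ can have $\Omega(A^2)$ modes, even when the mixing distribution has variance at most $1$. We prove that the maximum under these constraints is $\frac14A^2-\bigl((25/128)^{1/3}+o(1)\bigr)(A\log A)^{2/3}$. We also answer their question about heteroscedastic mixtures on the line. Allowing the components to have arbitrary variances at least $1$ raises the maximum number of modes by at least a constant times $A^{2/3}$, but the maximum remains $\frac14A^2+O(A)$. Finally, in every dimension $d\ge2$, the number of modes is uniformly bounded when the means lie in a ball of radius less than $\sqrt2$, and unbounded when the radius exceeds $\sqrt2$.
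\end{abstract}

\maketitle

\section{Introduction}

Consider the channel $Y=X+Z$, with standard Gaussian noise $Z$ and an input $X$ confined to $[-A,A]$. Smith \cite{Smi71} proved that its capacity is achieved by a finitely supported input, with or without a further bound on the variance of $X$. The output then has density
\begin{equation}\label{eq:mix}
f(x)=\sum_i p_i\,\phi(x-t_i),\qquad \phi(x)=\frac{1}{\sqrt{2\pi}}e^{-x^2/2},
\end{equation}
with finitely many centres $t_i\in[-A,A]$. Dytso, Yagli, Poor and Shamai \cite{DYPS20} bounded the size of the optimal support in terms of the number of modes (local maxima) of $f$. This leads to two extremal quantities. Let $\m(A)$ be the largest number of modes of a density \eqref{eq:mix}, and let $\m_\#(A)$ be the largest number when also $\mathrm{var}(X)\le1$.

The bound $\m(A)=O(A^2)$ was proved in \cite{DYPS20}, and also by Polyanskiy and Wu \cite{PW20}, using Jensen's formula. Kashyap and Krishnapur \cite{KK20} proved that both $\m(A)$ and $\m_\#(A)$ are $\Omega(A^2)$. Their arguments give about $A^2/(4\pi)$ and $A^2/(18\pi)$ modes, respectively. Another construction with $\Omega(A^2)$ modes appears in \cite{PW20}. Later work has advanced the channel problem (see \cite{FBD26}) and the problem of bounding modes by the number of components (see \cite{AR26,Ngu26}, which follow \cite{AEH}). The published estimates of $\m(A)$ and $\m_\#(A)$ that we know of, however, determine only their order.

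Our main result replaces the stronger of the two univariate theorems of \cite{KK20} by a two-term asymptotic formula.

\begin{proposition}\label{prop:1}
As $A\to\infty$,
\[
\m_\#(A)=\frac{A^2}{4}-\bigl(c_\#+o(1)\bigr)(A\log A)^{2/3},\qquad c_\#=\Bigl(\frac{25}{128}\Bigr)^{1/3}=0.580\ldots
\]
\end{proposition}

The proof gives the same formula for any fixed positive bound on the variance. It also supplies the unconstrained value for comparison. Let $\xi_n$ be the largest zero of the monic Hermite polynomial $\He_n$, orthogonal with respect to $\phi$. Let $-\alpha_1>-\alpha_2>\cdots$ be the zeros of the Airy function $\Ai$. We will see along the way that
\begin{equation}\label{eq:m}
\m(A)=\max\{n:\xi_n<A\}=\frac{A^2}{4}+(\alpha_1+o(1))\Bigl(\frac A2\Bigr)^{2/3}.
\end{equation}
So the variance constraint costs asymptotically $c_\#(A\log A)^{2/3}$ modes.

At the end of \cite{KK20} it is asked whether components of unequal variances can produce more modes. The variances must be bounded below, since narrow components produce any number of modes, and by scaling we may take the bound to be $1$. Let $\mh(A)$ be the largest number of modes of a finite mixture of Gaussians with means in $[-A,A]$ and arbitrary variances in $[1,\infty)$.

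\begin{proposition}\label{prop:2}
For all $A>0$ we have $\mh(A)\le\m(A+2)$. There is a constant $c>0$ such that $\mh(A)\ge\m(A)+cA^{2/3}$ for all large $A$. In particular, $\mh(A)=\frac14A^2+O(A)$.
\end{proposition}

Thus unequal variances do help, though not to leading order. The gain is obtained with a single component of variance greater than $1$.

For mixtures with identity covariance and centres in $[-A,A]^d$, the supremum $\m_d(A)$ of the number of modes is shown in \cite{KK20} to be $\Omega(A^{2d})$, and the question of an upper bound is left open. It turns out that there is an upper bound only for small domains.

\begin{proposition}\label{prop:3}
Let $d\ge2$. Among mixtures with identity covariance and centres in a Euclidean ball of radius $R$ in $\R^d$, the number of modes is bounded if $R<\sqrt2$ and unbounded if $R>\sqrt2$. Moreover, $\m_d(A)<\infty$ for $A<\sqrt{2/d}$, and $\m_d(A)=\infty$ for $A>2/\sqrt d$.
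\end{proposition}

\begin{remark}
Each individual finite mixture has finitely many modes, by work of Wang extended in \cite{AR26}. Proposition~\ref{prop:3} concerns bounds that are uniform in the number of components. Its unbounded half is an elementary symmetry argument, in the spirit of the simplex examples of \cite{CW03}. The substance is that no configuration works at a smaller radius.
\end{remark}

\subsection*{\emph{A sketch of the proofs.}}
We use the critical values of a mixture as coordinates, as Davis \cite{Dav57} did for polynomials. Bringing the ratios of neighbouring critical values closer to $1$ never increases the distance between the extreme centres. The zero count behind this, Lemma~\ref{lem:ratio}, is a relative of Mazure's results on extended Chebyshev spaces \cite{Maz11}. When all the ratios reach $1$, the critical points merge and the mixture becomes a Gauss--Hermite quadrature rule, which gives \eqref{eq:m}. (Quadrature is a familiar tool for approximating Gaussian mixtures \cite{WV10,MWY24}.) A variance constraint forces one ratio to be of order at least $A^3$. Keeping that ratio gives a rule with one heavy node, whose position determines $c_\#$.

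For Proposition~\ref{prop:2}, we construct a unit-variance mixture with the same critical points as a given heteroscedastic one, and locate its centres by exponential tilting. The lower bound comes from perturbing the quadrature weight. Proposition~\ref{prop:3} rests on an area-contraction argument of the type used for Bendixson's criterion in \cite{LM93}.

\section{Proof of Proposition~\ref{prop:1}}

In this section and the next, a \emph{mixture} is a function \eqref{eq:mix} with centres $t_1<\dots<t_n$ and weights $p_i>0$, not necessarily summing to $1$. Its \emph{span} is $t_n-t_1$, and its critical points lie in $[t_1,t_n]$. A \emph{translate space} of dimension $N$ is the linear hull of functions $\phi^{(l)}(x-t_i)$, $0\le l<m_i$, where the $t_i$ are distinct and $\sum m_i=N$. We use three classical facts.
\begin{enumerate}
\item[(T1)] A nontrivial combination of these $N$ functions has at most $N-1$ real zeros, counted with multiplicity. Hence every Hermite interpolation problem with at most $N$ conditions is solvable in the space. Also, $\det[\phi(y_j-t_i)]>0$ for increasing sequences $(y_j)$ and $(t_i)$ \cite{Kar68}.
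\item[(T2)] (Fekete's criterion.) If all minors of a matrix formed from consecutive rows and consecutive columns are positive, then all its minors are positive \cite[Ch.~2]{Kar68}.
\item[(T3)] (Markov--Krein.) The values of a mixture at $2n-1$ given points are also taken by a mixture with at most $n$ centres, lying in the convex hull of the original centres \cite[Ch.~II]{KS66}.
\end{enumerate}
By (T1), the derivative of a mixture with $n$ centres has at most $2n-1$ zeros. Call the mixture \emph{full} if it has $2n-1$ distinct critical points, or equivalently $n$ modes. These critical points are then nondegenerate.

\begin{lemma}\label{lem:ratio}
Let $E$ be a translate space of dimension $N$, and let $f\in E$ be a mixture with at least two centres. If $g\in E$ is not a multiple of $f$, then $(g/f)'$ has at most $N-2$ distinct real zeros.
\end{lemma}

\begin{proof}
Suppose it has $N-1$. The function $g_0=\sum p_it_i\phi(x-t_i)$ lies in $E$, and $(g_0/f)'>0$, since this derivative is the variance of the $t_i$ under the probabilities $p_i\phi(x-t_i)/f(x)$. Add to $g$ a small multiple of $g_0$. Every sign change of $(g/f)'$ among our $N-1$ zeros persists. For a suitable sign of the multiple, at least half of the other zeros split into two sign changes each. So we may assume that $(g/f)'$ changes sign at least $N-1$ times. Then there are $y_0<\dots<y_{2N-1}$ such that the increments of $g/f$ over the $N$ intervals $[y_0,y_1],[y_2,y_3],\dots$ strictly alternate in sign.

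This property survives small perturbations. Replacing derivatives of $\phi$ by difference quotients and adding small weights to $f$, we may assume that $f$ has exactly $N$ centres and that $g=\sum r_ip_i\phi(x-t_i)$. Then
\[
\frac gf=r_1+\sum_{i=1}^{N-1}(r_{i+1}-r_i)\Pi_i,\qquad \Pi_i(x)=\frac1{f(x)}\sum_{l>i}p_l\phi(x-t_l).
\]
Put $M_{ki}=\Pi_i(y_k)-\Pi_i(y_{k-1})$. The minor of $M$ with rows $k+1,\dots,k+s$ and columns $i_1<\dots<i_s$ equals the determinant of the functions $1,\Pi_{i_1},\dots,\Pi_{i_s}$ at $y_k,\dots,y_{k+s}$. This is also the determinant of $1-\Pi_{i_1},\ \Pi_{i_1}-\Pi_{i_2},\dots,\Pi_{i_s}$. These functions are sums of $p_l\phi(x-t_l)/f(x)$ over successive blocks of indices, so the minor is positive by multilinearity and (T1). By (T2), all minors of $M$ are positive.

By Cramer's rule, the $N$ odd-numbered rows of $M$ satisfy a linear relation with strictly alternating coefficients. Our $N$ increments satisfy the same relation. This is impossible, as they also alternate strictly.
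\end{proof}

Define the \emph{steps} of $f$ along $y_1\le\dots\le y_{2n-1}$ to be
\[
\theta_k=(-1)^k\log\frac{f(y_{k+1})}{f(y_k)},\qquad 1\le k\le 2n-2.
\]
They are all positive exactly when $f(y_1)>f(y_2)<f(y_3)>\dots<f(y_{2n-1})$.

\begin{lemma}\label{lem:compare}
Let $n\ge2$, and let $f$ be a mixture of span $L$ with positive steps $\theta_k$ along $y_1<\dots<y_{2n-1}$. Suppose $0\le\theta_k'<\theta_k$ for all $k$. Then there is a mixture $g$ with exactly $n$ centres and span at most $L$, such that $g'$ has zeros $x_1\le\dots\le x_{2n-1}$, listed with multiplicity, along which the steps of $g$ are $\theta_k'$. Moreover, $x_k=x_{k+1}$ if and only if $\theta'_k=0$.
\end{lemma}

\begin{proof}
By (T3) we may assume that $f$ has at most $n$ centres. Put $y_0=-\infty$ and $y_{2n}=\infty$. In $(y_{j-1},y_{j+1})$, the function $f$ has a local maximum of value at least $f(y_j)$ if $j$ is odd, and a local minimum of value at most $f(y_j)$ if $j$ is even. So $f$ is full, and its steps along its critical points $x_j$ are at least $\theta_k$. We may therefore assume $y_j=x_j$.

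Fix $t_1=0$. Full mixtures form an open set in the parameters $(p_1,\dots,p_n,t_2,\dots,t_n)$, on which $\Phi=(\log f(x_j))_{j\le 2n-1}$ is smooth. Since $f'(x_j)=0$, the derivative of $\Phi$ along a tangent vector is $(r(x_j))_j$, where
\[
r=\dot f/f,\qquad \dot f=\sum_{i=1}^n\dot p_i\,\phi(x-t_i)-\sum_{i=2}^np_i\dot t_i\,\phi'(x-t_i).
\]
Both $f$ and $\dot f$ lie in a translate space of dimension $2n-1$. By (T1), $\Phi$ is a local diffeomorphism.

We can thus deform $f$, for $s$ in a maximal interval $[0,s_*)\subseteq[0,1)$, so that the first critical value stays fixed and the steps are $(1-s)\theta_k+s\theta_k'$. Along this path,
\[
r(x_1)<r(x_2)>r(x_3)<\dots>r(x_{2n-1}).
\]
If $\dot t_n>0$, then $r(x)\to+\infty$ as $x\to+\infty$. In that case $r'$ has $2n-2$ zeros, contrary to Lemma~\ref{lem:ratio}. Hence $\dot t_n\le0$.

So the centres and critical points stay in $[0,L]$. The weights stay bounded because $f(x_1)$ is fixed. As $s\to s_*$ along a subsequence, we obtain a nonzero limit mixture $g$ with at most $n$ centres. By Hurwitz's theorem, the limits of the $x_j$ are zeros of $g'$, with multiplicity. By (T1), $g$ has exactly $n$ centres and $g'$ has no other zeros. In particular, a step of $g$ vanishes exactly when its two points coincide.

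If $s_*<1$, then all steps of $g$ are positive. So $g$ is full, and the local inverse of $\Phi$ at $g$ extends the path. Hence $s_*=1$, and $g$ is as required.
\end{proof}

The next lemma goes in the other direction and splits a multiple critical point.

\begin{lemma}\label{lem:split}
Let $f=f_1+f_2$, where $f_1$ is a mixture with $n$ centres and $f_2$ is a nonnegative multiple of some Gaussian density. If $f(x)=1+O(x^{2n-1})$ as $x\to0$, then arbitrarily small changes in the weights and centres of $f_1$ give $f$ at least $n$ modes.
\end{lemma}

\begin{proof}
The divided differences $f[\eps,2\eps,\dots,j\eps]$, $1\le j\le 2n-1$, are smooth in $\eps$ and in the parameters of $f_1$. At $\eps=0$ they equal $1,0,\dots,0$. By (T1), their differential with respect to the parameters is onto for every $\eps$. For small $\eps>0$, the implicit function theorem gives nearby parameters with $f(j\eps)=1$ for all $j\le 2n-1$. A further small change raises the values at odd $j$ and fixes the others. Since $f$ vanishes at $\pm\infty$, it now has at least $n$ modes.
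\end{proof}

Multiple critical points correspond to quadrature rules. Indeed, $\phi(x-t)=e^{-x^2/2}e^{xt}\phi(t)$ and $\int\phi(x-t)\,dt=1$. So for a finite measure $\mu$,
\begin{equation}\label{eq:quad}
(\phi*\mu)(x)=1+O(x^{s+1})\iff\int P\phi\,d\mu=\int P\phi\,dt\ \text{ for all polynomials $P$ of degree}\le s.
\end{equation}
Put $\psi_k=\He_k\sqrt{\phi/k!}$, $K_n=\sum_{k<n}\psi_k^2$ and $\delta=n^{-1/6}$. We need the following known results.
\begin{enumerate}
\item[(H1)] A mixture with $n$ centres satisfies \eqref{eq:quad} with $s=2n-2$ exactly when its centres are the zeros of $\He_n-\tau\He_{n-1}$ for some $\tau\in\R$ and $p_i=1/K_n(t_i)$. We call it a \emph{rule of order $n$}. It satisfies \eqref{eq:quad} with $s=2n-1$ exactly when $\tau=0$ (the Gauss rule). If $\tau\ne0$, one centre lies between each two consecutive zeros of $\He_n$, and the remaining one lies outside $[-\xi_n,\xi_n]$ \cite[Ch.~I]{Fre71}.
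\item[(H2)] Locally uniformly in $y$, we have $\delta^{-1/2}\psi_n(2\sqrt n+\delta y)\to\Ai(y)$. For fixed $j$, the $j$th largest zero of $\He_n$ is $2\sqrt n-(\alpha_j+o(1))\delta$, where $\alpha_1=2.338\ldots$ and $\alpha_2=4.087\ldots$ Also $\xi_n<2\sqrt n$ \cite[\S6.32 and \S8.22]{Sze75}.
\item[(H3)] Uniformly for $|t|\le2\sqrt n$, the ratio of $K_n(t)$ to $\max\{4n-t^2,\,n^{1/3}\}^{1/2}$ lies between two positive constants \cite[Theorem~1.1]{LL92}.
\end{enumerate}

\begin{proof}[Proof of \eqref{eq:m}]
If $\xi_n<A$, apply Lemma~\ref{lem:split} to the Gauss rule to get $\m(A)\ge n$. Conversely, suppose a mixture with centres in $[-A,A]$ has $n\ge2$ modes. It has positive steps along some $2n-1$ points, and this persists if we shrink the centres slightly towards $0$. Lemma~\ref{lem:compare} with $\theta'=0$ gives a mixture of span less than $2A$ whose derivative has a zero of order $2n-1$. Up to translation and a constant factor it is the Gauss rule, so $\xi_n<A$. The expansion in \eqref{eq:m} follows from (H2).
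\end{proof}

To handle the variance constraint we must estimate the weights of a rule.

\begin{lemma}\label{lem:weights}
\textup{(a)} In any rule of order $n$, the centres in $[-2\sqrt n,2\sqrt n]$ have total weight $O(\sqrt n)$.

\textup{(b)} For $t\ge2\sqrt n+2\delta$, we have $-\psi_n'(t)/\psi_n(t)\ge1/\delta$.

\textup{(c)} $K_n$ decreases on $[\xi_n,\infty)$, and for fixed $\zeta>0$,
\[
K_n\bigl(2\sqrt n+\zeta\delta(\log n)^{2/3}\bigr)=n^{\frac16-\frac43\zeta^{3/2}+o(1)}.
\]
\end{lemma}

\begin{proof}
(a) The polynomial of degree at most $2n-1$ that matches $t\mapsto e^{xt}$ and its derivative at the zeros of $\He_n$ lies below $e^{xt}$, since $\partial_t^{2n}e^{xt}\ge0$. Hence the Gauss rule satisfies $f\le1$ on $\R$. Integrating over $|x|\le2\sqrt n+1$ shows that its total weight is $O(\sqrt n)$. In any other rule, by (H3), a centre between two Gauss centres has weight at most a constant times the sum of their weights. The remaining centre has weight $O(1)$ if it lies in $[-2\sqrt n,2\sqrt n]$.

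(b) We have $\psi_n''=Q\psi_n$ with $Q=t^2/4-n-\frac12$, and $Q\ge\delta^{-2}$ in the stated range. There $\psi_n$ is positive, convex and tends to $0$. So $w=-\psi_n'/\psi_n$ is positive, and $w'=w^2-Q$. If $w<\sqrt Q$ at some point, then $w$ decreases from that point on, because $Q$ increases. This contradicts $w\sim t/2$ at infinity. Hence $w\ge\sqrt Q\ge1/\delta$.

(c) In the same range, $w(t)\le\sqrt{Q(t+\delta)}+1/\delta$. Otherwise the function $v=w-\sqrt{Q(t+\delta)}$ would satisfy $v(t)>1/\delta$ and $v'\ge v^2$ on $[t,t+\delta]$, and would blow up there. For $t=2\sqrt n+\delta y$ with $2\le y\le\log n$, the two bounds give $\delta w=\sqrt y+O(1)$. Integrating, and using (H2) at $y=2$,
\[
\psi_n(t)^2=\delta\exp\bigl(-\tfrac43y^{3/2}+O(y)\bigr).
\]
The Christoffel--Darboux formula $K_n=\sqrt n(\psi_n'\psi_{n-1}-\psi_n\psi_{n-1}')$ gives $K_n'=-\sqrt n\,\psi_n\psi_{n-1}$, which is negative beyond $\xi_n$. Since $\sqrt n\,\psi_{n-1}=\psi_n'+t\psi_n/2$,
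\[
2K_n(t)=\int_t^\infty s\,\psi_n(s)^2\,ds-\psi_n(t)^2.
\]
For $y=\zeta(\log n)^{2/3}$, our bounds on $w$ show that the integral is $n^{1/2+o(1)}\delta\,\psi_n(t)^2$. It dominates the last term, and (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $L_n$ be the infimum of the spans of mixture densities with at least $n$ modes and $\mathrm{var}(X)\le1$. We will prove that
\begin{equation}\label{eq:Ln}
L_n=4\sqrt n+(\zeta_*+o(1))\,\delta(\log n)^{2/3},\qquad \zeta_*=(5/4)^{2/3}.
\end{equation}
This suffices, because $n=\m_\#(A)$ satisfies $L_n\le2A\le L_{n+1}$. Squaring then gives $A^2/4=n+(\frac12\zeta_*+o(1))n^{1/3}(\log n)^{2/3}$. Here $n^{1/3}(\log n)^{2/3}\sim(A\log A)^{2/3}$ and $\frac12\zeta_*=c_\#$.

For the upper bound in \eqref{eq:Ln}, fix $\zeta>\zeta_*$ and put $b=2\sqrt n+\zeta\delta(\log n)^{2/3}$. Take the rule of order $n$ with $\tau=\He_n(b)/\He_{n-1}(b)$, so that $b$ is a centre. By Lemma~\ref{lem:weights}, the weight at $b$ is $n^{\gamma+o(1)}$ with $\gamma=\frac43\zeta^{3/2}-\frac16>\frac32$. The other centres lie in $(-\xi_n,\xi_n)$ and have total weight $O(\sqrt n)$. After normalization,
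\[
\mathrm{var}(X)\le\E(X-b)^2\le n^{3/2-\gamma+o(1)}\to0.
\]
Lemma~\ref{lem:split} now gives $L_n\le b+2\sqrt n$ for large $n$.

For the lower bound, fix $0<\zeta<\zeta_*$. Suppose that for arbitrarily large $n$ there is a mixture density $f$ with $\mathrm{var}(X)\le1$, at least $n$ modes, and span
\begin{equation}\label{eq:short}
L\le4\sqrt n+\zeta\delta(\log n)^{2/3}.
\end{equation}
The right side increases with $n$, so we may assume that $f$ has exactly $n$ modes. Let $x_1<\dots<x_{2n-1}$ be its local extrema, and $\theta_k>0$ the steps along them. Put $J=2\lceil n^{1/4}\rceil$.

\smallskip
\emph{Step 1: $\theta_k\le1/n$ for $J\le k\le2n-1-J$.}
Suppose $\theta_k>1/n$ for such a $k$, and put $l=2n-1-k$. By reflection we may assume $k<l$. Apply Lemma~\ref{lem:compare} with $\theta'_k=1/n$ and all other steps $0$. We get a mixture $g$ whose only critical points $u<v$ are zeros of $g'$ of orders $k$ and $l$. Normalize so that $\max g=1$. Then $|g(u)-g(v)|=1-e^{-1/n}\ge1/(2n)$.

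Since $|g(x+iy)|\le g(x)e^{y^2/2}$, the entire function $(g(v+z)-g(v))e^{z^2/4}$ has modulus at most $2e^{|z|^2/4}$. It vanishes to order at least $l$ at $0$. Schwarz's lemma in the disc of radius $R=\sqrt{2l}$, followed by $\log s\le s-1$, gives for real $|x|\le R$
\[
|g(v+x)-g(v)|\le2(|x|/R)^le^{(R^2-x^2)/4}\le2e^{-(R-|x|)^2/4}.
\]
Hence $v-u\ge\sqrt{2l}-2\sqrt{\log(4n)}$.

Next, $g(v+\cdot)/g(v)$ satisfies \eqref{eq:quad} with $s=l$. Let $j=\lceil l/2\rceil$ and $P=\He_j^2/(t-\xi_j)$. Then $\deg P\le l$ and $\int P\phi\,dt=0$, while $P<0$ on $(-\infty,\xi_j)$ except at $j-1<n$ points. So $g$ has a centre at or beyond $v+\xi_j\ge v+\sqrt{2l}-O(1)$. In the same way it has a centre at or below $u-\sqrt{2k}+O(1)$. Altogether,
\[
L\ge\sqrt{2k}+2\sqrt{2l}-O(\sqrt{\log n}).
\]
We have $k+1\le n$, and $\sqrt{1-s}\ge1-0.6s$ on $[0,\frac12]$. Therefore
\[
2\sqrt{2l}=4\sqrt n\sqrt{1-\tfrac{k+1}{2n}}\ge4\sqrt n-1.2\sqrt{k+1}.
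\]
So $L\ge4\sqrt n+0.2\sqrt k-O(\sqrt{\log n})$, which contradicts \eqref{eq:short} because $k\ge n^{1/4}$.

\smallskip
\emph{Step 2: $f=O(n^{-3/2})$ on $[x_J,x_{2n-J}]$.}
By Step 1, $f$ varies by a factor of at most $e^2$ on this interval, so it suffices to bound $f(x_J)$. Let $I=[x_J,x_J+\frac12\sqrt n]$. As $f$ is a probability density of variance at most $2$,
\[
\min_If\le24/|I|^3=O(n^{-3/2}).
\]
If $x_{2n-J}\notin I$, we are done. Otherwise $f'$ has at least $n$ zeros in $I$. Fourier inversion gives $\sup|f^{(s)}|\le\E|Z|^s\le\sqrt{s!}$. By the remainder formula for polynomial interpolation,
\[
\sup_I|f'|\le\frac{|I|^n\sqrt{(n+1)!}}{n!}\le\sqrt{n+1}\Bigl(\frac{\sqrt e}{2}\Bigr)^n.
\]
So $f(x_J)$ exceeds $\min_If$ by an exponentially small amount, and again we are done.

\smallskip
\emph{Step 3: reduction to a rule with a heavy centre.}
Chebyshev's inequality gives $\max f\ge1/8$. By Step 2 and reflection, we may assume that the maximum is attained at $x_j$ with $j<J$. Since $J$ is even, $f$ has positive steps along
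\[
x_j,\ x_J,\ x_{J+1},\ \dots,\ x_{2n-1}.
\]
There are $2N-1$ points here, with $N=n+1-J/2$. The first step exceeds $\log\rho$, where $\rho=c_0n^{3/2}$ for a constant $c_0>0$. Apply Lemma~\ref{lem:compare} with $\theta'=(\log\rho,0,\dots,0)$. After a translation and multiplication by a constant, we get a mixture $g$ with $N$ centres, span at most $L$, $g(x)=1+O(x^{2N-1})$ and $\max g\ge\rho$.

Thus $g$ is a rule of order $N$ with total weight at least $\rho$. By (H1) and Lemma~\ref{lem:weights}(a), it has a centre $b$ outside $[-2\sqrt N,2\sqrt N]$ with $K_N(b)\le2/\rho$. By symmetry, take $b>0$. Note that $\sqrt N=\sqrt n-o(\delta)$ and $\frac16-\frac43\zeta_*^{3/2}=-\frac32$. So Lemma~\ref{lem:weights}(c) gives
\[
b\ge2\sqrt n+(\zeta_*-o(1))\,\delta(\log n)^{2/3}.
\]
The smallest centre lies below the second smallest zero of $\He_N$, which is $-2\sqrt n+O(\delta)$. This contradicts \eqref{eq:short} and proves \eqref{eq:Ln}.
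\end{proof}

\section{Proof of Proposition~\ref{prop:2}}

We first show that the critical points of a full mixture can be prescribed.

\begin{lemma}\label{lem:prescribe}
Let $n\ge2$ and $x_1<\dots<x_{2n-1}$.

\textup{(a)} There is a full mixture $g$ with $n$ centres whose critical points are the $x_j$.

\textup{(b)} If $t_n$ is the largest centre of such a $g$, then some function $h(t)=\sum_j\gamma_j\phi(t-x_j)$ is positive on $\R$ and increasing on $(-\infty,t_n]$.
\end{lemma}

\begin{proof}
Suppose that $g$ is full with critical points $x_j$, and that $E\ni g$ is a translate space of dimension $2n$. Then
\begin{equation}\label{eq:onto}
u\mapsto(u'(x_j))_j\ \text{ maps $E$ onto }\R^{2n-1}.
\end{equation}
Indeed, if $u$ is in the kernel, then $(u/g)'$ vanishes at every $x_j$. By Lemma~\ref{lem:ratio}, $u$ is a multiple of $g$.

(a) The strictly increasing $(2n-1)$-tuples form a connected set. Let $S$ be the subset of those that are attained. Widely separated centres show that $S$ is nonempty. It is open by the implicit function theorem and \eqref{eq:onto}, applied to the space generated by all $\phi(x-t_i)$ and $\phi'(x-t_i)$.

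To see that $S$ is closed, let $\mathbf v(t,\mathbf x)$ be the unit vector in the direction of $((t-x_j)\phi(t-x_j))_j$. It extends to $t=\pm\infty$, jointly continuously, by $\mathbf v(+\infty,\mathbf x)=\mathbf e_{2n-1}$ and $\mathbf v(-\infty,\mathbf x)=-\mathbf e_1$. For $\mathbf x\in S$, the origin is a convex combination of $n$ of these vectors. By compactness, the same holds when $\mathbf x$ is in the closure of $S$. Say this combination has positive coefficients at $k$ finite and $s$ infinite values of $t$, where $k+s\le n$. Then $k\ge1$, since $\mathbf e_1$ and $\mathbf e_{2n-1}$ are independent. The finite values give a mixture with $k$ centres that has at least $2n-1-s$ of the $x_j$ as critical points. Thus
\[
2n-1-s\le2k-1\le2n-1-2s,
\]
so $s=0$, $k=n$ and $\mathbf x\in S$.

(b) Choose $(\gamma_j)\ne0$ to satisfy the $2n-2$ linear conditions $h'(t_i)=h''(t_i)=0$ for $i<n$. Since $\sum_ip_ih'(t_i)=-\sum_j\gamma_jg'(x_j)=0$, also $h'(t_n)=0$. If $h'$ had any further zero, counted with multiplicity, then the functional $u\mapsto\sum\gamma_ju'(x_j)$ would vanish on a translate space of dimension $2n$ containing $g$. This contradicts \eqref{eq:onto}. So $h'$ changes sign at $t_n$ and nowhere else. As $h$ vanishes at $\pm\infty$, either $h$ or $-h$ is as required.
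\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:2}]
Let $f$ have $n\ge2$ modes, and let its components have weights $q_i$, means $a_i\in[-A,A]$ and variances $1+v_i$ with $v_i\ge0$. Apply Lemma~\ref{lem:prescribe} to its $2n-1$ local extrema $x_j$. We claim that $t_n\le A+2$. By reflection, all centres of $g$ then lie in $[-A-2,A+2]$, and so $n\le\m(A+2)$.

Suppose $t_n>A+2$, and put
\[
H(t)=e^th(t+1)=\sum_j\gamma_je^{x_j-1/2}\phi(t-x_j).
\]
Since $f'(x_j)=0$ for all $j$,
\begin{equation}\label{eq:zero}
\sum_iq_i\,\E H'(a_i+\sqrt{v_i}\,Z)=-\sum_j\gamma_je^{x_j-1/2}f'(x_j)=0.
\end{equation}
Let $a\le A$. Clearly $H'(a)>0$. For $v>0$, let $\phi_v$ be the centred Gaussian density of variance $v$. As $h$ is positive and increases up to $a+2$, integration by parts gives
\[
v\,\E H'(a+\sqrt v\,Z)=e^a\int_{\R}ye^yh(a+1+y)\phi_v(y)\,dy>e^ah(a+1)\int_{-\infty}^1ye^y\phi_v(y)\,dy.
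\]
The last integral is nonnegative. Indeed, $\phi_v$ is a positive superposition of indicators of intervals $[-s,s]$, and $\int_{-s}^{\min(s,1)}ye^y\,dy\ge0$. This is clear for $s\le1$, and for $s>1$ it follows from $\int_{-\infty}^1ye^y\,dy=0$. So every term on the left of \eqref{eq:zero} is positive, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:2}]
We will fix small positive constants $\beta$, $\eps\le\frac12$ and $\eta$, in that order. For large $n$, put
\[
\xi=\xi_n,\qquad B=\xi-\eta\delta,\qquad \kappa(t)=e^{-\beta(t-B)^2/\delta^2}.
\]
Write the nodes and weights of the $n$-point Gauss quadrature for the positive weight $(1-\eps\kappa)\phi$ as $t_i$ and $p_i\phi(t_i)$. By \eqref{eq:quad},
\[
\sum_ip_i\phi(x-t_i)+\eps(\phi*\kappa)(x)=1+O(x^{2n}).
\]
Here $\phi*\kappa$ is a multiple of a Gaussian density with mean $B$ and variance greater than $1$. We will show that
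\begin{equation}\label{eq:nodes}
-\xi-o(\delta)\le t_i\le B\quad\text{for all }i.
\end{equation}
Lemma~\ref{lem:split} and a translation then give $\mh(A)\ge n$ whenever $A\ge\xi_n-\eta\delta/3$. By (H2), it follows that $\mh(A)\ge A^2/4+(\alpha_1+\eta/3+o(1))(A/2)^{2/3}$. Comparison with \eqref{eq:m} finishes the proof.

Let $\mathcal H\subset L^2(\R)$ be the linear hull of $\psi_0,\dots,\psi_{n-1}$. Taking $u$ to be $\sqrt\phi$ times a Lagrange polynomial shows that each node has the form
\begin{equation}\label{eq:rayleigh}
t_i=\frac{\int t(1-\eps\kappa)u^2}{\int(1-\eps\kappa)u^2},\qquad u\in\mathcal H,\quad\|u\|=1.
\end{equation}

We begin with the left inequality in \eqref{eq:nodes}. Let $\xi'=\xi_{n+1}=\xi+o(\delta)$. The Gauss rule of order $n+1$ gives $\int(\xi'^2-t^2)u^2\ge0$, that is, $\int(t+\xi')^2u^2\le2\xi'\int(t+\xi')u^2$. Considering $t\ge0$ and $t<0$ separately, we have $(t+\xi')\kappa(t)\le(t+\xi')^2/\xi'+\xi'\kappa(0)$. Therefore
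\[
\int(t+\xi')(1-\eps\kappa)u^2\ge(1-2\eps)\int(t+\xi')u^2-\eps\xi'\kappa(0)\ge-\eps\xi'\kappa(0).
\]
The denominator in \eqref{eq:rayleigh} is at least $\frac12$, and $\xi'\kappa(0)=o(\delta)$. So $t_i\ge-\xi-o(\delta)$.

For the right inequality, recall that the eigenvalues of the form $\int tu^2$ on $\mathcal H$ are the zeros of $\He_n$. By the Christoffel--Darboux formula, $u_0=\psi_n/(t-\xi)$ is a unit eigenfunction for $\xi$. Let $W_n=(T-\xi)/\delta$, where $T$ has density $u_0^2$. Then $\E W_n=0$. By (H2), the density of $W_n$ tends to $\Ai(y-\alpha_1)^2/y^2$ for $y\ne0$. By (H2) and Lemma~\ref{lem:weights}(b), $\E\max(W_n,0)^3\le C_0$ for a constant $C_0$.

Let $\chi(y)=ye^{-\beta y^2}$. Then $\E\chi(W_n)=-\E[W_n(1-e^{-\beta W_n^2})]$, and Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{\E\chi(W_n)}{\beta}\ge\int_0^\infty\Ai(-y-\alpha_1)^2\,\frac{1-e^{-\beta y^2}}{\beta y}\,dy-C_0.
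\]
As $\beta\downarrow0$, the integral increases to $\int_0^\infty y\,\Ai(-y-\alpha_1)^2\,dy$. This is infinite, because $\Ai(-y)$ oscillates with amplitude of order $y^{-1/4}$. So we can fix $\beta$ such that $\E\chi(W_n)\ge c_1>0$ for all large $n$.

Now let $u\in\mathcal H$ be a unit vector, and let $s$ be the norm of its component orthogonal to $u_0$. Since $\alpha_2-\alpha_1>1$, we have $\int(\xi-t)u^2\ge\delta s^2$ for large $n$. Also $\int|u^2-u_0^2|\le3s$, $\chi$ is bounded, and $|\chi'|\le1$. With $C=3\sup|\chi|$, we obtain
\begin{align*}
\frac1\delta\int(B-t)(1-\eps\kappa)u^2&=\frac1\delta\int(\xi-t)u^2-\eta+\eps\int\chi\Bigl(\frac{t-\xi}{\delta}+\eta\Bigr)u^2\\
&\ge s^2+\eps(c_1-Cs)-2\eta\ \ge\ \eps c_1-\tfrac14\eps^2C^2-2\eta.
\end{align*}
This is positive if we choose $\eps$, and then $\eta$, small enough. By \eqref{eq:rayleigh}, $t_i\le B$.
\end{proof}

\section{Proof of Proposition~\ref{prop:3}}

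Let $\mu$ be any probability measure on the closed ball of radius $R$ about $0$, and let $f$ be its convolution with the standard Gaussian density on $\R^d$. With $X\sim\mu$ and $Y=X+Z$, put
\[
F(x)=x+\nabla\log f(x)=\E[X\mid Y=x],\qquad\text{so that}\qquad DF(x)=\mathrm{Cov}(X\mid Y=x).
\]
The critical points of $f$ are the fixed points of $F$, and they lie in the ball.

Suppose $R>\sqrt2$. Let $\mu$ be uniform on the vertices of a regular $N$-gon, $N\ge3$, centred at $0$ and of circumradius $R$. The global maxima of $f$ lie in the plane of the polygon. On that plane, the Hessian of $\log f$ at $0$ is $(R^2/2-1)I$, which is positive definite. So a global maximum is attained away from $0$, and its rotations give $N$ modes.

Now suppose $R<\sqrt2$. The matrix $DF$ is positive semidefinite with trace at most $R^2$. Its two largest eigenvalues $\lambda_1\ge\lambda_2$ therefore satisfy, at every point,
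\begin{equation}\label{eq:eig}
\lambda_2\le R^2/2<1,\qquad\lambda_1\lambda_2\le R^4/4<1.
\end{equation}
Near a fixed point $x_0$, use orthogonal coordinates $(s,y)\in\R\times\R^{d-1}$, with the $s$-axis along a top eigenvector of $DF(x_0)$. Write $F=(F_1,F_2)$ accordingly. By \eqref{eq:eig}, for $s$ in a small complex disc, $y\mapsto F_2(s,y)$ is a contraction of a small complex ball. Its fixed point $y(s)$ is holomorphic in $s$, and real for real $s$. The fixed points of $F$ near $x_0$ correspond to the zeros of
\[
G(s)=F_1(s,y(s))-s.
\]
So either $x_0$ is an isolated fixed point, or $G\equiv0$ and the fixed points near $x_0$ form an analytic arc.

If the second case occurred, the non-isolated fixed points would form a nonempty compact one-dimensional submanifold without boundary. It would contain a smooth closed curve $\Gamma$. Choose a smooth compactly supported $1$-form $\omega$ with $\int_\Gamma\omega\ne0$, and a smooth map $D$ of the unit disc into $\R^d$ with boundary $\Gamma$. Every iterate $F^k\circ D$ also has boundary $\Gamma$. By \eqref{eq:eig}, its area is at most $(R^4/4)^k$ times that of $D$. Stokes' theorem gives $\int_\Gamma\omega=\int_{F^k\circ D}d\omega\to0$, a contradiction. Hence, for every $\mu$, the map $F$ has finitely many fixed points, and $G\not\equiv0$ at each of them.

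Suppose finally that the number of critical points tends to infinity along a sequence $\mu_i$. We may assume that $\mu_i\to\mu$ weakly. The corresponding maps converge to $F$ uniformly on a complex neighbourhood of the ball. For large $i$, their real fixed points thus lie in the finitely many neighbourhoods constructed above for $\mu$. In each of these, the contraction argument applies to $\mu_i$ as well, and yields holomorphic functions $G_i\to G$. By Hurwitz's theorem, after shrinking the disc, $G_i$ has a bounded number of zeros. This contradiction proves the uniform bound.

The cube $[-A,A]^d$ lies in the ball of radius $A\sqrt d$. It also contains the curve $\theta\mapsto A(\cos(\theta-\pi j/d))_{j=1}^d$, which is a circle of radius $A\sqrt{d/2}$. The statements about $\m_d(A)$ follow. \qed

\section{A Concluding Remark}

Proposition~\ref{prop:2} places $\mh(A)-\m(A)$ between $cA^{2/3}$ and $(1+o(1))A$, and we have not determined its true order. Proposition~\ref{prop:3} leaves open the case $R=\sqrt2$, as well as the exact threshold for cubes.

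\end{document}
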